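# The K-Partitioning Problem with Random Weights: Size and Gap of Linear Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $K$-partitioning problem asks for a partition of the $n$ nodes of a complete weighted graph into exactly $K$ clusters which minimizes the weight inside the clusters. Its formulations are commonly compared through the gaps of their linear relaxations on random instances. We determine, up to constant factors, the smallest gap of a formulation which has $N$ inequalities and any number of variables, and which does not depend on the weights.

The weights are independent copies of a bounded non-constant random variable. Either their mean is zero and $2\le K\le n/2$, or their mean is positive and $K\ge2$ is fixed. For a constant $c>0$ and $n^3\le N\le 2^{cn}$, the smallest gap is $\Theta(n^2/\sqrt{\log N})$ with high probability. It is attained with 2-partition inequalities of small support and one general clique inequality. Branching on edge, representative or node-cluster variables still leaves a gap of this order after $2^{cn}$ nodes.

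The lower bound comes from a dimension-free positivity theorem for Gaussian measures whose covariance is perturbed far outside the positive semidefinite cone. This theorem also shows that a polyhedron which contains the trace-one positive semidefinite matrices of order $n$, and has at most twice their Gaussian width, has extension complexity $2^{\Omega(n)}$. This improves the bound $2^{\Omega(n^{1/3})}$ of Fawzi.

*Keywords:* graph partitioning, extended formulation, linear relaxation, random instances, branch-and-cut, Gaussian width

## 1 Introduction

Let $G=(V,E)$ be the complete graph on $V=\{1,\dots,n\}$, with a weight $w_{ij}$ on each edge. A $K$-partition divides $V$ into exactly $K$ non-empty clusters, and its cost is the total weight of the edges whose two ends lie in the same cluster. This paper concerns the quality of the lower bounds that linear programming can give on the minimum cost.

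Grötschel and Wakabayashi [14] treat the variant with a free number of clusters by cutting planes, in particular the *2-partition inequalities*. Chopra and Rao [10] bound the number of clusters and introduce the *general clique inequalities*. Alès, Knippel and Pauchet [2] fix this number with representative variables.

Alès and Knippel [1] extend the last formulation and compare four formulations on weights drawn uniformly from $[0,500]$, $[-250,250]$ and $[-500,0]$. The additional variables improve the relaxation, but large gaps remain on the first two distributions. There, they obtain their best results by separating further inequalities, of which the two families above are the most useful. Their experiments raise the question that we answer here: how small can the gap on such instances be made by any formulation of a given size?

Lower bounds on the size of formulations go back to Yannakakis [24]. Fiorini et al. [13] show that exact formulations of the cut polytope are exponentially large. Approximate formulations are treated by Braun et al. [6], Chan et al. [8] and Kothari et al. [18]. These results use specially constructed objective functions, so they leave open the behavior on a typical one. See [17,25] for recent exponential bounds which cover semidefinite formulations.

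Fewer results concern random instances. Braun et al. [5] consider stable sets, and Brown-Cohen and Raghavendra [7] consider the refutation of random constraint satisfaction problems. The closest work is that of Fawzi [11]. He proves that a polytope which contains the trace-one positive semidefinite matrices of order $n$, and has at most twice their Gaussian width, has extension complexity $2^{\Omega(n^{1/3})}$. Song and Parrilo [22] extend this to semidefinite constraints of order $k$, with the exponent $\min\{n^{1/3},\sqrt{n/k}\}$. In the other direction, Fernandez de la Vega and Kenyon-Mathieu [12] and O'Donnell and Schramm [21] show that constraints on few nodes give non-trivial bounds for max-cut in dense graphs and in random graphs of large degree.

We consider independent, identically distributed, bounded and non-constant weights. Either the mean is zero and $2\le K\le n/2$, or the mean is positive and $K\ge2$ is fixed. Formulations are chosen before the weights are drawn. For $n^3\le N\le2^{cn}$, we prove that the best gap with $N$ inequalities has order $n^2/\sqrt{\log N}$.

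For centered weights, the best relative gap therefore has order $\sqrt{n/\log N}$. It tends to infinity for every formulation of subexponential size, and $2^{\Theta(n)}$ inequalities are necessary and sufficient to keep it bounded. In both cases the best order is reached with the two families singled out in [1]. Additional variables, however they are designed, can only gain a constant factor.

Section 2 defines the formulations and the instances. Section 3 proves a lower bound for all relaxations of the cut polytope and of its analogues of higher degree, and improves the bounds of [11,22]. In Section 4 we deduce the optimal gap for the $K$-partitioning problem. Section 5 extends the lower bound to branch-and-cut with a fixed pool of cuts and the usual branching variables.

## 2 Formulations

### 2.1 Size and value of a formulation

For a $K$-partition $\pi$, let $x^\pi_{ij}$ be 1 if $i$ and $j$ are in the same cluster and 0 otherwise. A *formulation of size $N\ge2$* consists of:

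- a polyhedron $Q\subseteq[0,1]^E\times\mathbb R^{n'}$, defined by at most $N$ inequalities and any number of equations;
- for each $K$-partition $\pi$, a point $q^\pi\in Q$ whose edge components are $x^\pi$, called the *lift* of $\pi$.

The number $n'$ of additional variables and the coefficients are arbitrary. They may depend on $n$, $K$ and the distribution of the weights, but not on the weights themselves. Some such restriction is needed, since one inequality parallel to the objective would close the gap.

For a set $R\subseteq[0,1]^E\times\mathbb R^{n'}$, let $v(R)$ be the infimum of $w^Tx$ over $R$. Let $\mathrm{opt}$ be the minimum cost of a $K$-partition. The *gap* of $Q$ is $\mathrm{opt}-v(Q)$, and its *relative gap* is the gap divided by $|\mathrm{opt}|$.

The linear relaxations of the four formulations of [1] fit this definition. For instance, that of the edge-representative formulation $(F_{er})$ is given by $0\le x\le1$, $0\le r\le 1$ and

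$$x_{ij}+x_{ik}-x_{jk}\le1,\qquad r_j+x_{ij}\le1\ \ (i<j),\qquad r_j+\sum_{i<j}x_{ij}\ge1,\qquad\sum_{i}r_i=K.$$

Here $r_i$ indicates that $i$ is the lowest node of its cluster. The size is $(n^3+5n)/2$.

### 2.2 Valid inequalities

Let $x(S)$ be the sum of the edge variables inside $S$, and $x(S,T)$ their sum between $S$ and $T$. The 2-partition inequality [14] of two disjoint sets $S$ and $T$ is

$$x(S,T)-x(S)-x(T)\le\min(|S|,|T|).\tag{1}$$

Let $\nu$ be the number of edges inside the clusters of a $K$-partition whose cluster sizes differ by at most one. The general clique inequality [10] of the set $V$ is

$$x(V)\ge\nu.\tag{2}$$

Both are satisfied by all $K$-partitions.

### 2.3 Random instances

The weights are independent copies of a non-constant random variable with mean $\mu$ and values in an interval of length $L$. Unless stated otherwise, we assume that one of the following cases holds:

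- **(A)** $\mu=0$ and $2\le K\le n/2$;
- **(B)** $\mu>0$ and $K\ge2$ is fixed.

The data sets $D_2$ and $D_1$ of [1] have the distributions of cases (A) and (B), respectively.

The letters $c$ and $C$ denote positive constants which may change from line to line. In Sections 4 and 5 they depend only on the distribution and, in case (B), on $K$. In these two sections $n$ is assumed sufficiently large. The symbol $\log$ denotes the logarithm in base 2.

If $R$ is non-empty and does not depend on $w$, changing one weight changes $v(R)$ by at most $L$. The bounded differences inequality [20] gives

$$\mathbb P\big(|v(R)-\mathbb E\,v(R)|\ge a\big)\le2\exp\big(-4a^2/(n^2L^2)\big).\tag{3}$$

The same inequality holds for $\mathrm{opt}$.

We also use the following standard estimate [23, Section 4.4]. If $A$ is a symmetric matrix of order $d$ whose entries on and above the diagonal are independent, centered and uniformly subgaussian, then

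$$\mathbb E\|A\|_{op}\le C\sqrt d.\tag{4}$$

## 3 Polyhedral results

In this section we construct, in any small relaxation of the cut polytope on $m$ nodes, a point which is well correlated with a random objective.

Let $\Xi$ be a symmetric matrix with zero diagonal and independent standard Gaussian entries $\xi_{ij}$. If $I+t\Xi$ is positive semidefinite, the signs of a Gaussian vector with this covariance have correlations of order $t\xi_{ij}$. This requires $t=O(m^{-1/2})$. We define a substitute for the expectation under this distribution for much larger $t$. It is not a positive functional. However, we show that its value on any *fixed* non-negative function is non-negative up to an error $\exp(-c/t^2)$, whatever the dimension. For $t$ of order $1/\sqrt{\log N}$, this can be applied to the slacks of $N$ inequalities at once.

Applying such a functional to slack functions is the method of [8,18]. Truncating it to low degree follows the idea of pseudo-calibration [4,7], and Gaussian vectors which only exist locally are used in [9]. The new part is the proof of positivity.

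### 3.1 Notations

We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. Let $H_k$ be the Hermite polynomials, defined by $\exp(az-a^2/2)=\sum_ka^kH_k(z)/k!$. Let $(B_r)_{r\ge0}$ be a standard Brownian motion in $\mathbb R^m$ started at 0.

A polynomial $u(y,r)$ on $\mathbb R^m\times\mathbb R$ is *caloric* if $\partial_ru+\frac12\Delta_yu=0$. In that case $M_r=u(B_r,r)$ is a martingale. Translates and derivatives of $u$ are also caloric.

Let $|\nabla^ku|^2$ be the sum of $(\partial_{i_1}\cdots\partial_{i_k}u)^2$ over all ordered $k$-tuples of space coordinates. Itô's formula gives $\frac{d}{dr}\mathbb EM_r^2=\mathbb E|\nabla u(B_r,r)|^2$. By iteration,

$$\mathbb EM_r^2=\sum_{k\ge0}\frac{r^k}{k!}\,|\nabla^ku(0,0)|^2.\tag{5}$$

For an integer $\ell\ge2$ and $\theta\in[0,1]$, define $\Theta_{\ell,\theta}(u)\ge0$ by

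$$\Theta_{\ell,\theta}(u)^2=\sum_{j=2}^{\ell}4^{-j}\,\|M_{j-\theta}^-\|_2^2+4^{-\ell}\,\|M_{\ell-\theta}\|_2^2.$$

The positive part of $M$ only appears in the last term, with an exponentially small coefficient. In this section constants are absolute unless they carry a subscript $p$.

### 3.2 Derivatives of almost non-negative functions

Non-negative solutions of the heat equation satisfy dimension-free gradient estimates [15]. We need a version which tolerates a negative part growing exponentially with time.

**Lemma 3.1** *Every caloric polynomial $u$ satisfies $|\nabla u(0,0)|\le5\,u(0,0)^++C\,\Theta_{\ell,\theta}(u)$.*

**Proof.** Rotate the coordinates so that $\nabla u(0,0)$ is a non-negative multiple of the first basis vector. At time $r$, average $u$ over the other coordinates, taken as independent centered Gaussians of variance $r$. The result is a caloric polynomial in one space variable, with the same value and the same first derivative at the origin. By Jensen's inequality, $\Theta=\Theta_{\ell,\theta}(u)$ does not increase. We may thus assume $m=1$ and bound $\partial_yu(0,0)$ from above.

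Let $t_j=j-\theta$ and $T=t_\ell\ge1$. Start a Brownian motion at $y>-1$, and let $\sigma$ be the first time at which it meets the line $r\mapsto4r-1$. We use the classical formulas for the crossing of a line [16]. The time $\sigma$ has density

$$k_y(r)=\frac{y+1}{\sqrt{2\pi r^3}}\exp\Big(-\frac{(y+1-4r)^2}{2r}\Big).$$

On the event $\{\sigma>T\}$, the position at time $T$ has density

$$\tilde k_y(z)=\frac{e^{-(z-y)^2/(2T)}}{\sqrt{2\pi T}}\big(1-e^{-(y+1)h}\big),\qquad\text{where } h=\frac{2(z-4T+1)}{T}>0.$$

Optional stopping gives

$$u(y,0)=\int_0^Tu(4r-1,r)\,k_y(r)\,dr+\int_{4T-1}^\infty u(z,T)\,\tilde k_y(z)\,dz.\tag{6}$$

The exponential factors allow differentiation under the integrals. At $y=0$ we have

$$\partial_y\ln k_y(r)=5-\frac1r,\qquad\partial_y\ln\tilde k_y(z)=\frac zT+\frac h{e^h-1},$$

and the last fraction lies in $(0,1)$. We differentiate (6) at $y=0$ and subtract five times (6). This yields

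$$\partial_yu(0,0)-5u(0,0)\le\mathbb E\big[\sigma^{-1}M_\sigma^-;\ \sigma\le T\big]+\mathbb E\big[(|B_T|/T+5)\,|M_T|;\ \sigma>T\big].\tag{7}$$

The formula for $k_0$ shows that $\mathbb E\sigma^{-4}$ is finite. Moreover,

$$\mathbb P(\sigma>r)\le\mathbb P(B_r>4r-1)\le e^{4-8r}.$$

Let $I_2=\{\sigma\le t_2\}$ and $I_j=\{t_{j-1}<\sigma\le t_j\}$ for $3\le j\le\ell$. Then $\mathbb P(I_j)\le e^{20-8j}$. Since $M^-$ is a submartingale, optional sampling and Hölder's inequality give

$$\mathbb E[\sigma^{-1}M_\sigma^-;I_j]\le\mathbb E[\sigma^{-1}M_{t_j}^-;I_j]\le\|M_{t_j}^-\|_2\,(\mathbb E\sigma^{-4})^{1/4}\,\mathbb P(I_j)^{1/4}\le C\,2^je^{-2j}\,\Theta.$$

These bounds sum to at most $C\Theta$. By Hölder's inequality again, the last term of (7) is at most $C\|M_T\|_2\,\mathbb P(\sigma>T)^{1/4}\le C\,2^\ell e^{-2\ell}\,\Theta$. □

**Lemma 3.2** *There is an absolute constant $C_1\ge2$ such that, for all $p\ge1$ and $\ell\ge2$, every caloric polynomial with $u(0,0)\le0$ satisfies*

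$$\frac1{p!}|\nabla^pu(0,0)|^2\le C_1\,\Theta_{\ell,0}(u)^2.$$

**Proof.** Let $\Theta=\Theta_{\ell,0}(u)$. For $\theta\in[0,1]$, apply Lemma 3.1 to the translate $\tilde u(y,r)=u(B_\theta+y,\theta+r)$, with $B_\theta$ held fixed. By the Markov property, the expectation of $\Theta_{\ell,\theta}(\tilde u)^2$ over $B_\theta$ is $\Theta^2$. Hence

$$\frac d{d\theta}\mathbb EM_\theta^2=\mathbb E|\nabla u(B_\theta,\theta)|^2\le C\,(\mathbb EM_\theta^2+\Theta^2).$$

We also have $|M_0|=M_0^-\le\|M_2^-\|_2\le4\Theta$. Grönwall's inequality gives $\mathbb EM_1^2\le C_1\Theta^2$, and we conclude by (5) with $r=1$. □

### 3.3 An almost positive functional

Let $m\ge p\ge2$ and let $\mathcal E$ be the set of $p$-element subsets of $\{1,\dots,m\}$. Only $p=2$ is needed for graphs, but the proof is the same for all $p$. For $e\in\mathcal E$, let $\partial_e=\prod_{i\in e}\partial_i$ and $\chi_e(y)=\prod_{i\in e}\operatorname{sgn}(y_i)$.

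**Theorem 3.3** *There is an absolute constant $\kappa\in(0,1/16]$ with the following property. Let $D\ge p$ be an integer and let $t=\sqrt\kappa\,2^{-p}D^{-(p-1)/2}$. There is a random linear functional $Z$ on $L^2(\gamma)$, determined by independent standard Gaussians $(\xi_e)_{e\in\mathcal E}$, such that:*

*(i) $Z(1)=1$, and $\|Z(b)\|_2\le\|b\|_2$ for every $b$;*

*(ii) $\|Z(b)^-\|_2\le2^{1/2-D/4}\,\|b\|_2$ for every $b\ge0$;*

*(iii) $\|Z(\chi_e)-t(2/\pi)^{p/2}\xi_e\|_2\le2^{-p-1}t$ for every $e\in\mathcal E$.*

**Proof.** Let $\kappa=\min\{1/16,\ \ln2/(2C_1)\}$. Given $b\in L^2(\gamma)$, let $b_{\le D}$ be its orthogonal projection onto the polynomials of degree at most $D$. Let $u$ be the caloric polynomial such that

$$u(y,4D)=b_{\le D}\big(y/\sqrt{4D}\big).$$

Its degree in $y$ is at most $D$.

Let $(W_e(\tau))_{e\in\mathcal E}$ be independent standard Brownian motions, independent of $B$. Define

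$$u_\tau=\exp\Big(\sum_eW_e(\tau)\,\partial_e-\frac\tau2\sum_e\partial_e^2\Big)u.$$

The operators $\partial_e$ commute and lower the degree. The exponential is therefore a finite sum, and $u_\tau$ is caloric with degree at most $D$ in $y$. Itô's formula gives

$$du_\tau=\sum_e\partial_eu_\tau\,dW_e(\tau).\tag{8}$$

We set $Z(b)=u_{\kappa D}(0,0)$ and $\xi_e=W_e(\kappa D)/\sqrt{\kappa D}$.

*Property (i).* Linearity and $Z(1)=1$ are immediate. Iterating (8) gives

$$\mathbb EZ(b)^2=\sum_j\frac{(\kappa D)^j}{j!}\sum_{e_1,\dots,e_j}\big(\partial_{e_1}\cdots\partial_{e_j}u(0,0)\big)^2\le\sum_{j\le D/p}\frac{D^j}{j!}|\nabla^{pj}u(0,0)|^2.$$

For $pj\le D$ we have $D^j/j!\le D^{pj}/(pj)!$. By (5), the last sum is at most $\mathbb E\,u(B_D,D)^2$, which is at most $\|b\|_2^2$.

*Property (ii).* Let $b\ge0$ with $\|b\|_2=1$. Taking expectations over both $W$ and $B$, define

$$f_j(\tau)=\|u_\tau(B_j,j)^-\|_2^2\quad(0\le j\le D),\qquad F(\tau)=\|u_\tau(B_D,D)\|_2^2.$$

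Jensen's inequality gives $f_j\le F$. The quantity to bound is $f_0(\kappa D)$.

We first consider $\tau=0$. We have $F(0)\le1$. The conditional expectation of $b(B_{4D}/\sqrt{4D})$ given $B_j$ is non-negative. Conditioning multiplies the squared norm of the Hermite component of degree $k$ by $(j/4D)^k\le4^{-k}$, and the components of degree at most $D$ sum to $u(B_j,j)$. Therefore

$$f_j(0)\le4^{-D}.\tag{9}$$

We next bound the growth of $F$. Since $\sum_e(\partial_eu_\tau)^2\le|\nabla^pu_\tau|^2/p!$, Equations (8) and (5) give

$$F'(\tau)\le\mathbb E\sum_{k=p}^D\frac{D^{k-p}}{(k-p)!}|\nabla^ku_\tau(0,0)|^2\le\mathbb E\sum_{k=p}^D\frac{D^k}{k!}|\nabla^ku_\tau(0,0)|^2\le F(\tau).\tag{10}$$

To bound the growth of $f_j$, we apply Itô's formula to $z\mapsto(z^-)^2$. This is justified by approximation with $C^2$ functions which vanish on $[0,\infty)$ and whose second derivatives increase to $2\cdot\mathbf 1_{z<0}$. We obtain

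$$f_j(\tau)=f_j(0)+\int_0^\tau\mathbb E\Big[\sum_e\big(\partial_eu_s(B_j,j)\big)^2;\ u_s(B_j,j)<0\Big]ds.$$

Only points at which $u_s$ is negative contribute, so Lemma 3.2 is available. For $j\le D-2$, fix $W$ and $B_j$, and apply that lemma to $u_s(B_j+\cdot,\,j+\cdot)$ with $\ell=D-j$. The Markov property gives

$$f_j(\tau)\le f_j(0)+C_1\int_0^\tau\Big(\sum_{i=2}^{D-j}4^{-i}f_{j+i}(s)+4^{-(D-j)}F(s)\Big)ds.\tag{11}$$

Let $\Gamma(\tau)$ be the maximum of $F(\tau)$ and of the numbers $2^{D-j}f_j(\tau)$ for $0\le j\le D$. For $j\le D-2$, we multiply (11) by $2^{D-j}$. Using (9) and $\sum_{i\ge2}2^{-i}+2^{-(D-j)}\le1$, we get

$$2^{D-j}f_j(\tau)\le1+C_1\int_0^\tau\Gamma(s)\,ds.$$

The three remaining terms of the maximum are at most $2F(\tau)$, which is at most $2+2\int_0^\tau\Gamma$ by (10). Hence $\Gamma(\tau)\le2+C_1\int_0^\tau\Gamma$, and Grönwall's inequality gives $\Gamma(\tau)\le2e^{C_1\tau}$. By the choice of $\kappa$,

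$$f_0(\kappa D)\le2^{1-D}e^{C_1\kappa D}\le2^{1-D/2}.$$

*Property (iii).* For $b=\chi_e$, the polynomial $u$ only involves the space coordinates in $e$. Thus $\partial_{e'}u=0$ for $e'\ne e$. Let $a_k=\mathbb E[\operatorname{sgn}(g)H_k(g)]$, where $g$ is a standard Gaussian. Then $a_0=0$, $a_1=\sqrt{2/\pi}$ and $|a_k|\le\sqrt{k!}$.

Gaussian integration by parts gives $\partial_e^ku(0,0)=(4D)^{-pk/2}a_k^p$ when $pk\le D$. Since $t=\sqrt{\kappa D}\,(4D)^{-p/2}$, we obtain

$$Z(\chi_e)=\sum_{1\le k\le D/p}\frac{t^ka_k^p}{k!}H_k(\xi_e).$$

As $k!\le D^{k-1}$, the $L^2$ norm of the term of index $k$ is at most

$$t^k(k!)^{(p-1)/2}\le t\,\big(tD^{(p-1)/2}\big)^{k-1}\le t\,2^{-(p+2)(k-1)}.$$

The sum of these bounds over $k\ge2$ is at most $2^{-p-1}t$. □

### 3.4 Relaxations of the cut polytope

**Theorem 3.4** *Let $Q$ be a polyhedron defined by $N\ge2$ inequalities and any number of equations. Suppose that there are points $q^s\in Q$, for $s\in\{-1,1\}^m$, and affine functions $\varphi_e$, for $e\in\mathcal E$, such that $\varphi_e(q^s)=\prod_{i\in e}s_i$. If the $\varepsilon_e$ are independent uniform signs, then*

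$$\mathbb E\sup_{q\in Q}\sum_{e\in\mathcal E}\varepsilon_e\varphi_e(q)\ \ge\ c_p\binom mp(\log N)^{-(p-1)/2}.$$

**Proof.** Apply Theorem 3.3 with $D=\lceil C_p\log N\rceil$. Since $1/t$ is polynomial in $D$, we can choose $C_p$ so that

$$N\,2^{1/2-D/4}\le2^{-p-3}t.$$

Take $\varepsilon_e=\operatorname{sgn}(\xi_e)$. We identify a function of $s$ with a function on $\mathbb R^m$ through $s=\operatorname{sgn}(y)$.

Let $\hat q$ be obtained by applying $Z$ to each coordinate of $s\mapsto q^s$. By linearity and $Z(1)=1$, every affine function $\psi$ satisfies

$$\psi(\hat q)=Z\big(s\mapsto\psi(q^s)\big).$$

In particular, $\hat q$ lies in the affine hull of the points $q^s$. It satisfies the equations of $Q$, as well as the inequalities which are tight at all the $q^s$.

Scale each remaining inequality so that its slack $b_i(s)\ge0$ has maximum 1 over $s$. Let $\bar q_i$ be one of the points $q^s$ at which this maximum is attained. The slack at $\hat q$ is $Z(b_i)$. Let $\eta_i=Z(b_i)^-$ and $\eta=\sum_i\eta_i$. By property (ii),

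$$\|\eta\|_2\le2^{-p-3}t.\tag{12}$$

The point

$$q^*=\frac{\hat q+\sum_i\eta_i\bar q_i}{1+\eta}$$

belongs to $Q$, since its slack in inequality $i$ is at least $(Z(b_i)+\eta_i)/(1+\eta)\ge0$.

Let $Y=\sum_e\varepsilon_eZ(\chi_e)$ be the objective value of $\hat q$. Properties (i) and (iii) give $\|Y\|_2\le|\mathcal E|$ and

$$\mathbb EY\ge|\mathcal E|\,t\,\big((2/\pi)^{(p+1)/2}-2^{-p-1}\big)\ge2^{-p-1}t\,|\mathcal E|.$$

Each $\bar q_i$ has objective value at least $-|\mathcal E|$. The value of $q^*$ is thus at least $Y-\eta(|Y|+|\mathcal E|)$. By (12) and the Cauchy–Schwarz inequality, its expectation is at least $2^{-p-2}t\,|\mathcal E|$. □

**Remark 3.5** For fixed $p$, large $m$ and $m^{p+1}\le N\le2^m$, the order of this bound is optimal.

**Proof.** Divide the indices into $\lceil m/d\rceil$ groups of size at most $d=\lfloor\log N/(p^2+p)\rfloor$. For each union of $p$ groups, introduce a probability distribution on its sign vectors. This takes at most $m^p2^{pd}\le N$ inequalities. Assign each $e$ to one union which contains it, and let $\varphi_e$ be the corresponding moment. By Hoeffding's inequality, the expected optimum on one union is $O(d^{(p+1)/2})$. There are $O((m/d)^p)$ unions, so the total is $O(m^pd^{-(p-1)/2})$. □

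### 3.5 Semidefinite constraints of small order

**Theorem 3.6** *Theorem 3.4 remains true if $Q$ is defined by equations and $N\ge2$ linear matrix inequalities of order at most $k$, provided that $\log N$ is replaced by $k\log(kN)$.*

**Proof.** Define $\hat q$ as before, with $D$ to be chosen, and consider the $i$th constraint $A(q)\succeq0$. On the affine hull of the $q^s$, the matrix $A(q)$ vanishes on the common kernel of the $A(q^s)$. We restrict it to the orthogonal complement of this kernel, and ignore the constraint if this complement is zero.

Let $\bar q_i$ maximize $\det A$ over the convex hull of the $q^s$. After a congruence we may assume $A(\bar q_i)=I$. The first-order optimality condition gives $\operatorname{tr}A(q^s)\le k$ for all $s$. By property (i), the expected squared Frobenius norm of $A(\hat q)$ is then at most $k^2$.

Let $\eta_i=\lambda_{\min}(A(\hat q))^-$. Take a $\delta$-net of the unit sphere with at most $(3/\delta)^k$ points, and apply property (ii) to $s\mapsto a^TA(q^s)a$ for each point $a$ of the net. We obtain

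$$\|\eta_i\|_2\le k\,(3/\delta)^k\,2^{1/2-D/4}+2\delta k.$$

Choose $\delta=2^{-p-5}t/(kN)$ and $D=\lceil C_p\,k\log(kN)\rceil$ with $C_p$ large enough. Then (12) holds, and the rest of the proof is unchanged. □

Let $\mathcal S_m$ be the set of positive semidefinite matrices of order $m\ge2$ and trace one. The *Gaussian width* $\omega(P)$ of a set $P$ of symmetric matrices is $\mathbb E\sup_{X\in P}\langle\Xi,X\rangle$, where $\Xi$ is now drawn from the Gaussian orthogonal ensemble with off-diagonal variance 1.

**Corollary 3.7** *Let $P\supseteq\mathcal S_m$ be an affine image of a set defined by equations and $N\ge2$ linear matrix inequalities of order at most $k$. If $\omega(P)\le\rho\,\omega(\mathcal S_m)$, then $kN\ge2^{cm/(k\rho^2)}$.*

**Proof.** The set $P$ contains $ss^T/m$ for all $s\in\{-1,1\}^m$, so Theorem 3.6 applies with $p=2$ and $\varphi_{ij}=mX_{ij}$. Condition on the signs of the off-diagonal entries of $\Xi$. Jensen's inequality then gives $\omega(P)\ge cm/\sqrt{k\log(kN)}$. On the other hand, $\omega(\mathcal S_m)\le C\sqrt m$ by (4). □

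For polyhedra ($k=1$) and constant $\rho$, this replaces the exponent $m^{1/3}$ of [11] by $m$. The new exponent is optimal, since polytopes with $2^{O(m)}$ facets approximate $\mathcal S_m$ within a constant factor [3].

## 4 Quality of the linear relaxations

We return to the $K$-partitioning problem, under assumption (A) or (B).

### 4.1 A bound for all formulations

A $K$-partition is *anchored* if the nodes $1,\dots,K$ lie in distinct clusters. We then denote by $C_k$ the cluster of node $k$, for $k\le K$.

Consider an anchored partition, distinct nodes $a_1,\dots,a_m$ of $C_1\setminus\{1\}$ and distinct nodes $a'_1,\dots,a'_m$ of $C_2\setminus\{2\}$. For $s\in\{-1,1\}^m$, let $\pi^s$ be obtained by exchanging $a_i$ and $a'_i$ whenever $s_i=-1$. We call $(\pi^s)$ an *exchange family of order $m$*. All its members are anchored and have the same cluster sizes. Fixing some coordinates of $s$ gives an exchange family of smaller order.

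**Lemma 4.1** *Consider an exchange family of order $m\ge2$ whose members have $\nu'$ edges inside their clusters. Let $Q\subseteq[0,1]^E\times\mathbb R^{n'}$ be a polyhedron with $N\ge2$ inequalities which contains a lift of each member, and let $\mathcal A$ be the affine hull of these lifts. Then*

$$\mathbb E\,v(Q\cap\mathcal A)\le\mu\nu'-c\,\frac{m^2}{\sqrt{\log N}}.$$

**Proof.** Let $\varphi_{ij}=2x_{a_ia_j}-1$ and $\varphi_i=2x_{1a_i}-1$. At the lift of $\pi^s$, these functions equal $s_is_j$ and $s_i$.

On the family, each edge variable is a constant, or $(1\pm s_i)/2$, or $(1\pm s_is_j)/2$. These affine relations extend to $\mathcal A$. Hence, on $\mathcal A$,

$$w^Tx=\alpha_0+\sum_i\alpha_i\varphi_i+\sum_{i<j}J_{ij}\varphi_{ij},\qquad J_{ij}=\tfrac12\big(w_{a_ia_j}+w_{a'_ia'_j}-w_{a_ia'_j}-w_{a'_ia_j}\big).$$

The term $\alpha_0$ is the average cost of the family, so $\mathbb E\alpha_0=\mu\nu'$. For $i\ge1$, the coefficient $\alpha_i$ is a sum of terms $\pm\frac12(w_{ha_i}-w_{ha'_i})$, where $h$ runs over the nodes of $C_1\cup C_2$ which are never exchanged. These coefficients are centered and independent of $J$. The $J_{ij}$ are independent, identically distributed and symmetric, and $\mathbb E|J_{ij}|>0$.

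Write $J_{ij}=-\varepsilon_{ij}|J_{ij}|$, where the uniform signs $\varepsilon_{ij}$ are independent of each other, of the absolute values and of $\alpha_1,\dots,\alpha_m$. Conditioning on the signs, Jensen's inequality gives

$$\mathbb E\,v(Q\cap\mathcal A)\le\mu\nu'-\mathbb E|J_{12}|\cdot\mathbb E\sup_{Q\cap\mathcal A}\sum_{i<j}\varepsilon_{ij}\varphi_{ij}.$$

We conclude by Theorem 3.4 with $p=2$. □

We now fix a *reference family*.

- In case (A), the clusters $C_3,\dots,C_K$ are singletons and the other nodes are shared evenly between $C_1$ and $C_2$. We take $m=\lfloor(n-K)/2\rfloor$.
- In case (B), the cluster sizes differ by at most one. We take $m=\lfloor n/K\rfloor-1$.

In both cases $m\ge cn$ and $\mu\nu'=\mu\nu$.

### 4.2 The strength of the 2-partition inequalities

The next proof uses the sine transformation of Krivine [19].

**Lemma 4.2** *Let $U\subseteq V$, and suppose that $x\ge0$ satisfies (1) for all partitions $(S,T)$ of $U$. Every symmetric matrix $A$ indexed by $U$ with zero diagonal satisfies*

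$$\sum_{i<j}A_{ij}x_{ij}\ge-|U|\,\|A\|_{op}.$$

**Proof.** By homogeneity, assume $\|A\|_{op}=1/2$. Let $R_{ij}=\sin(\pi A_{ij}/2)$. The operator norm is submultiplicative for the entrywise product. The power series of the sine thus gives $\|R\|_{op}\le\sinh(\pi/4)<1$.

Let $s$ be the sign vector of a centered Gaussian vector with covariance $I+R$. Then

$$\mathbb E\,s_is_j=\frac2\pi\arcsin R_{ij}=A_{ij}\qquad(i\ne j).$$

For every sign vector, Inequality (1), or $x\ge0$ if all signs agree, implies $\sum_{i<j}s_is_jx_{ij}\ge-|U|/2$. It remains to take expectations. □

**Lemma 4.3** *With probability at least $1-e^{-cn}$, we have $\mu\nu-Cn^{3/2}\le\mathrm{opt}\le\mu\nu-cn^{3/2}$.*

**Proof.** Apply Lemma 4.2 with $U=V$ and $A_{ij}=w_{ij}-\mu$. Together with (2) and (4), it gives $\mathbb E\,\mathrm{opt}\ge\mu\nu-Cn^{3/2}$.

The convex hull of the reference family can be described with $2^m$ non-negative multipliers. Lemma 4.1 with $N=2^m$ then gives $\mathbb E\,\mathrm{opt}\le\mu\nu-cn^{3/2}$. Inequality (3) concludes the proof. □

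### 4.3 The optimal gap

**Theorem 4.4** *Assume (A) or (B). There are constants $c,C>0$ such that the following statements hold for all sufficiently large $n$.*

*(i) Let $Q$ be any formulation of size $N\le2^{cn}$. With probability at least $1-e^{-cn}$,*

$$\mathrm{opt}-v(Q)\ge c\,\frac{n^2}{\sqrt{\log N}}.$$

*(ii) Let $n^3\le N\le2^n$. There is a formulation $Q$ of size $N$, obtained from $(F_{er})$ by adding Inequality (2) and 2-partition inequalities on $O(\log N)$ nodes each, such that, with probability at least $1-e^{-cn}$,*

$$\mathrm{opt}-v(Q)\le C\,\frac{n^2}{\sqrt{\log N}}.$$

**Proof.** (i) Apply Lemma 4.1 to the reference family, and then (3). For some constants $c_1,c_2>0$,

$$\mathbb P\Big(v(Q\cap\mathcal A)>\mu\nu-\frac{c_1n^2}{\sqrt{\log N}}\Big)\le2\exp\Big(-\frac{c_2n^2}{\log N}\Big).\tag{13}$$

We have $v(Q)\le v(Q\cap\mathcal A)$. If $\log N\le cn$ with $c$ small enough, the term $Cn^{3/2}$ of Lemma 4.3 is at most half of $c_1n^2/\sqrt{\log N}$. This proves (i).

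(ii) Let $d=\lfloor\frac16\log N\rfloor$, and divide $V$ into $\lceil n/d\rceil$ groups of at most $d$ nodes. For each union $U$ of two groups, add the inequalities (1) of all partitions of $U$. There are at most $n^24^d/4\le N/4$ of them. With $(F_{er})$ and (2), the size is at most $N$.

Assign each edge to one union which contains both its ends. Let $A^U$ have the entries $w_{ij}-\mu$ on the edges assigned to $U$, and zero elsewhere. By (2) and Lemma 4.2,

$$v(Q)\ge\mu\nu-2d\sum_U\|A^U\|_{op}.$$

There are $O(n^2/d^2)$ unions, so (4) gives $\mathbb E\,v(Q)\ge\mu\nu-Cn^2/\sqrt d$. We conclude by (3) and Lemma 4.3. □

**Corollary 4.5** *For $n^3\le N\le2^{cn}$, the smallest relative gap that a formulation of size $N$ achieves with high probability is*

$$\Theta\Big(\sqrt{n/\log N}\Big)\ \text{ in case (A)},\qquad\Theta\Big(1/\sqrt{\log N}\Big)\ \text{ in case (B)}.$$

**Proof.** By Lemma 4.3, $|\mathrm{opt}|$ has order $n^{3/2}$ in case (A) and order $n^2$ in case (B). □

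**Remark 4.6** In case (A), the $2^{n-1}$ inequalities (1) with $S\cup T=V$ give a bounded relative gap with high probability. This follows from Lemmas 4.2 and 4.3, together with (3) and (4). By Theorem 4.4(i), every formulation with a bounded relative gap has size $2^{\Omega(n)}$. In particular, no extended formulation of subexponential size implies all the 2-partition inequalities.

**Remark 4.7** There is no such lower bound for non-positive weights, as in the data set $D_3$ of [1]. In that case $x\le1$ gives $v(Q)\ge\sum_{ij}w_{ij}$, and isolating $K-1$ nodes gives $\mathrm{opt}\le\sum_{ij}w_{ij}+O(Kn)$. For fixed $K$, every formulation thus has relative gap $O(1/n)$ with high probability.

## 5 Branch-and-cut

We now show that the gap of Theorem 4.4(i) survives an exponential amount of branching.

A variable of a formulation is *local* if it satisfies two conditions:

- it equals 0 or 1 at every lift;
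- on the anchored partitions, its value is determined by the cluster indices of at most two fixed nodes.

All the variables of the four formulations of [1] are local. This is clear for $x_{ij}$. On anchored partitions the representatives are the nodes $1,\dots,K$, so $r_i$ is constant and $\tilde x_{ij}=r_ix_{ij}$ is local. Finally, the node-cluster variable $z_i^k$ equals 1 exactly when $k\le K$ and $i\in C_k$.

A *branching tree* for $Q$ is a rooted binary tree in which each internal node selects a local variable. Its two children fix this variable to 0 and to 1. The polyhedron of a leaf is the intersection of $Q$ with the equations on the path from the root. The *bound* of the tree is the smallest value of $v$ over these polyhedra. The tree may depend on the weights in any way.

This model covers cuts selected from a pool, provided that the pool is independent of the weights, is valid for all lifts and is counted in the size $N$. Indeed, adding the whole pool to $Q$ can only raise the bound.

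**Theorem 5.1** *Assume (A) or (B), and let $Q$ be a formulation of size $N\le2^{cn}$. For $n$ sufficiently large, with probability at least $1-e^{-cn}$, every branching tree for $Q$ with at most $2^{cn}$ leaves has a bound of at most*

$$\mathrm{opt}-c\,\frac{n^2}{\sqrt{\log N}}.$$

**Proof.** Let $m$ be the order of the reference family. Fixing at most $m/2$ coordinates of $s$ gives at most $3^m$ exchange families, each of order at least $m/2$. Inequality (13) holds for each of them, with smaller constants $c_1$ and $c_2$. If $\log N\le cn$ with $c$ small enough, then

$$2\cdot3^m\exp(-c_2n^2/\log N)\le e^{-n}.$$

Hence, with probability at least $1-e^{-n}$, the affine hull $\mathcal A$ of the lifts of each of these families satisfies

$$v(Q\cap\mathcal A)\le\mu\nu-\frac{c_1n^2}{\sqrt{\log N}}.\tag{14}$$

Consider a tree with at most $2^{m/4}$ leaves. We descend from the root while maintaining an exchange family whose lifts satisfy all the equations met so far. We start with the reference family. At an internal node, the selected variable depends on at most two coordinates of $s$.

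- If the variable is constant on the current family, we move to the corresponding child.
- Otherwise, each of its two values can be forced by fixing at most two more coordinates. We move to a child with the smaller number of leaves, and fix these coordinates accordingly.

The second case at least halves the number of leaves, so it occurs at most $m/4$ times. We thus reach a leaf with at most $m/2$ fixed coordinates.

The equations of this leaf hold on the affine hull $\mathcal A$ of the remaining lifts. Its polyhedron therefore contains $Q\cap\mathcal A$, and the bound of the tree is at most the right-hand side of (14). We conclude with Lemma 4.3, as in Theorem 4.4(i). □

In this model, proving optimality on a random instance therefore requires, with high probability, either $2^{\Omega(n)}$ available inequalities or $2^{\Omega(n)}$ nodes.

## 6 Conclusion

Under assumption (A) or (B), and for $n^3\le N\le2^{cn}$, the best gap of a weight-independent formulation of the $K$-partitioning problem with $N$ inequalities has order $n^2/\sqrt{\log N}$. Small 2-partition inequalities and a single general clique inequality attain this order. Neither additional variables nor a subexponential amount of branching on local variables improves it. To do better with a fixed family of cuts, one must separate over a larger family, as the algorithm of [1] does.

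These results are asymptotic. We have not optimized the constants, and they give no numerical prediction for the instance sizes tested in [1].

Two questions remain open. For positive mean, our bounds do not match when $K$ grows with $n$. Theorem 5.1 also does not cover general disjunctions, or cuts such as Gomory cuts which are not drawn from a pool of size at most $2^{cn}$.
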